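# The Necessity of Distribution Learning for Risk-Sensitive Individualized Treatment Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

A risk-sensitive individualized treatment rule (ITR) can be learned by first estimating the conditional outcome distributions. We determine how much of that cost a method designed for a single criterion can avoid. To every criterion we attach a degree $k\in\{1,2,\dots,\infty\}$. In every convex model where the distributions take $N$ samples to learn, finding a good rule takes at least of order $N^{1-1/k}$ samples, even if one treatment is known to be best for all patients. For $k=\infty$ this holds with every exponent below one. The exponent is sharp for every continuous criterion. Among continuous, strictly monotone criteria, degree one characterizes expected utility, and the degree of a rank-dependent criterion is the polynomial degree of its weighting function. Quantiles, conditional value-at-risk (CVaR) and cumulative prospect theory (CPT) have infinite degree, so criterion-specific learning cannot save any power of $N$ for them. We also prove a computational converse that needs no convexity: a rule learner for any of these criteria can be turned into a distribution learner with polynomial overhead.

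## 1 Introduction

Methods for learning ITRs either model the outcome and then compare treatments, or search directly over a class of rules. For the conditional mean in a randomized trial, the direct approach has a decisive advantage. Its regret depends only on the class of rules, however complicated the outcome distributions are [2, 3].

Fang, Chen and Liu [1] consider criteria that depend on the whole conditional outcome distribution, including quantiles, CVaR and CPT. They estimate the distributions once, plug them into each criterion, and bound the regret by the first-stage error. Their results show that distribution learning is sufficient. The bounds, however, pay for the complexity of the distributions even when the optimal rule is very simple.

**Problem description.** We ask whether this cost is necessary: *for which criteria, and by how much, can learning the rule be easier than learning the distributions?* We give the direct learner every advantage. The trial is randomized, the criterion is known, and the learner is promised that one of the two treatments is optimal for every patient. A lower bound for this task applies to learning over any class of rules that contains "treat all" and "treat none".

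**Related work and our method.** Debiased methods for conditional medians, CVaR and other functionals reduce the effect of nuisance estimation, but still assume that the nuisances can be estimated [4, 5, 6]. Structure-agnostic lower bounds [7] concern particular smooth functionals and pilot estimates of prescribed accuracy. To our knowledge, no earlier result compares rule learning with distribution learning across general criteria and models. Criteria applied to the population-wide outcome distribution, as in [8], are a different target and are not covered here.

The obstacle we identify is that variation between patients can imitate risk within a patient. The degree counts how many patients with identical covariates are needed to resolve this confusion well enough to rank two treatments. The closest earlier notion is the observation complexity of Casalaina-Martin et al. [9]. They use coinciding mixtures of product measures, and algebraic level sets, to bound the number of repeated observations needed to elicit a property. Our degree is local, concerns comparisons between two distributions, and determines a sample complexity exponent.

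Several of our tools are classical.

- Moment matching and collision bounds come from functional estimation and distribution testing [10, 11, 12]. Blais et al. [13] place such constructions on shattered sets.
- One of our two polynomial obstructions is the argument of Minsky and Papert [14].
- That expected utility is the preference free of Simpson's paradox is essentially the independence axiom [15]. We need a local version, and use the touching-parabola argument from convexity theory [16].
- The computational reduction combines Yao's hybrid argument, as used to relate learning to refutation [17, 18], with boosting on level sets [19, 20].

**Contributions.** (1) We find the sharp exponent relating rule learning to distribution learning over all convex models. (2) We compute it for quantiles and for every rank-dependent criterion with continuous weights. For CVaR and quantiles, we show that the kernel rate in [1] has the optimal exponent even under the promise above. (3) We prove that, outside expected utility, efficient rule learning implies efficient distribution learning.

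## 2 Direct and Distribution-First ITR Learning

Let $\mathcal D$ be the set of distributions on $[0,1]$, identified with their CDFs and given the weak topology. A criterion is a bounded Borel map $\mathcal T:\mathcal D\to\mathbb R$, with larger values preferred.

We observe i.i.d. triples $(X_i,A_i,Y_i)$. The covariate has law $P_X$ on a standard Borel space $\mathcal X$, the treatment is an independent fair sign, and $Y\sim F_A(\cdot\mid X)$. An *instance* is a triple $(P_X,F_{+1},F_{-1})$. Write $\Delta(F,G)=\mathcal T(F)-\mathcal T(G)$ and $\Delta(x)=\Delta\{F_{+1}(\cdot\mid x),F_{-1}(\cdot\mid x)\}$. As in [1], the regret of a rule $\pi$ is
$$
\mathcal R_{\mathcal T}(\pi)=\mathbb E\big[\,|\Delta(X)|\,\mathbf 1\{\pi(X)\Delta(X)<0\}\big].
$$
An instance is *one-sided* if $\Delta(X)\ge0$ almost surely or $\Delta(X)\le 0$ almost surely.

**Assumption 1 (Model).** A model is a nonempty class $\mathcal G$ of Borel functions $\mathcal X\to[0,1]$ such that $(1-g)b_0+gb_1\in\mathcal G$ whenever $g\in\mathcal G$ and $b_0,b_1\in[0,1]$. For measurability, some countable subclass approximates every member on every finite set. An instance belongs to the model if each function $F_a(y\mid\cdot)$ agrees $P_X$-almost everywhere with a member of $\mathcal G$.

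The model is *convex* if $\mathcal G$ is convex. Examples are the $[0,1]$-valued functions in a Hölder or Sobolev seminorm ball, and averages of regression trees of a given depth.

We compare two sample complexities.

- $N(\epsilon)$ is the least $n$ for which one estimator, not told $P_X$, returns CDFs with
$$
\sum_{a=\pm1}\mathbb E\int_0^1\{\widehat F_a(y\mid X)-F_a(y\mid X)\}^2\,dy\le\epsilon^2 \tag{1}
$$
on every instance of the model. Here $X$ is a fresh covariate.
- $M_{\mathcal T}(\eta)$ is the least $m$ such that, for every $P_X$, some learner has $\mathbb E\,\mathcal R_{\mathcal T}(\widehat\pi)\le\eta$ on every one-sided instance of the model with covariate law $P_X$. The learner knows $\mathcal T$, $\mathcal G$ and $P_X$, may randomize, and may return any rule.

The $L_2$ distance between CDFs metrizes the compact space $\mathcal D$, and the plug-in regret is at most the sum of the two score errors. So if $\mathcal T$ is continuous, then for every $\eta>0$ there is $\epsilon>0$ such that $M_{\mathcal T}(\eta)\le N(\epsilon)$ in every model. Our subject is the reverse inequality.

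### 2.1 Treatment criteria

We call $\mathcal T$ *strictly monotone* if $\mathcal T(F)>\mathcal T(G)$ whenever $F\le G$ pointwise and $F\ne G$.

**Expected utility.** A criterion is *of expected-utility type* if $\mathcal T(F)=\psi(\int u\,dF)$ with $u$ and $\psi$ continuous and strictly increasing. Comparing the arm averages of $u(Y)$ then bounds $M_{\mathcal T}(\eta)$ independently of the model.

**Rank-dependent criteria.** For continuous nondecreasing $w$ with $w(0)=0$ and $w(1)=1$, let
$$
\mathcal T_w(F)=\int_0^1 w\{1-F(y)\}\,dy .
$$
Lower-tail CVaR at level $\alpha\in(0,1)$ corresponds to $w(t)=(t-1+\alpha)_+/\alpha$.

**Cumulative prospect theory.** Fix a reference point $y_*\in[0,1)$ and a continuous, strictly increasing value function $u^+$ for gains, with $u^+(0)=0$. On distributions supported in $[y_*,1]$, the CPT criterion is a positive multiple of $\mathcal T_{w^+}$ applied to the law of $u^+(Y-y_*)/u^+(1-y_*)$. This change of scale preserves mixtures and CDF values, so all our constructions for $\mathcal T_{w^+}$ transfer to CPT. As in [1], we use the Tversky–Kahneman weight $w^+(t)=t^\gamma/\{t^\gamma+(1-t)^\gamma\}^{1/\gamma}$, with $\gamma<1$ in the range where it is increasing.

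**Quantile and mean–variance.** These are $\inf\{y:F(y)\ge\tau\}$ for $\tau\in(0,1)$, and $\mathbb E_FY-\lambda\operatorname{Var}_FY$ for $\lambda>0$.

### 2.2 The degree of a criterion

For a pair $\omega=(F,G)\in\mathcal D^2$, let $Q_\omega$ be the law of $(A,Y)$ when arms $+1$ and $-1$ have outcome laws $F$ and $G$. A probability measure $\mu$ on $\mathcal D^2$ describes a population of patient types. The law of $k$ observations from one random type is
$$
\Phi_k(\mu)=\int Q_\omega^{\otimes k}\,d\mu(\omega).
$$
A *reversal of order $k$* is a pair of populations $\mu_+,\mu_-$ such that
$$
\pm\Delta\ge0\quad\mu_\pm\text{-a.s.},\qquad \pm\int\Delta\,d\mu_\pm>0,\qquad \Phi_k(\mu_+)=\Phi_k(\mu_-).
$$
The two populations unanimously favor opposite treatments, yet $k$ observations of one type cannot tell them apart. Order one is a form of Simpson's paradox.

Put $\ell(c)=\min(c,1-c)$. The *$r$-band* around $(F_0,G_0)$ consists of the pairs with $|F-F_0|\le r\,\ell(F_0)$ and $|G-G_0|\le r\,\ell(G_0)$ pointwise. A population is *$r$-narrow* if it is concentrated on some $r$-band. A reversal is $r$-narrow if both of its populations are.

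The *degree* $\deg\mathcal T$ is the least $k\ge1$ such that, for some $r>0$, there is no $r$-narrow reversal of order $k$. It is infinite if there is no such $k$.

## 3 Theoretical Properties

Our main result shows that the degree determines the largest possible advantage of criterion-specific learning.

**Theorem 1 (Sharp exponent for direct learning).**

(i) Let $1\le k<\deg\mathcal T$ and $0<\epsilon\le1/2$. There is $\eta>0$, depending only on $(\mathcal T,k,\epsilon)$, such that in every convex model
$$
M_{\mathcal T}(\eta)\ \ge\ c\left\{\frac{\epsilon^2\,N(\epsilon)}{\log(2/\epsilon)}\right\}^{k/(k+1)},
$$
where $c>0$ is an absolute constant.

(ii) Let $\mathcal T$ be continuous with $\deg\mathcal T=k<\infty$. There are $\epsilon_0>0$ and convex models $\mathcal G_D$, $D\ge1$, in which
$$
N(\epsilon_0)>D/2\qquad\text{and}\qquad M_{\mathcal T}(\eta)\le C_{\mathcal T,\eta}\,D^{1-1/k}\quad\text{for every }\eta>0 .
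$$

For a continuous criterion, the supremum of the exponents valid in all convex models is therefore $1-1/\deg\mathcal T$. The next result computes it.

**Theorem 2 (Degrees of treatment criteria).**

(i) A continuous, strictly monotone criterion has degree one if and only if it is of expected-utility type.

(ii) If $w$ is a polynomial, then $\deg\mathcal T_w$ is the degree of $w$. Otherwise $\deg\mathcal T_w=\infty$.

(iii) Mean–variance has degree two. Quantiles, CVaR and CPT have infinite degree.

Thus direct learning can reduce the sample size to its square root for mean–variance, whereas for quantiles, CVaR and CPT it cannot reduce the exponent at all. For these three criteria our hard instances have $|\Delta(X)|$ bounded below independently of the model, so a margin condition does not remove the obstruction. Taking $\mathcal G$ to be all Borel functions shows that no criterion of degree above one has a distribution-free guarantee like that of outcome weighted learning.

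In Theorem 1 the regret level $\eta$ may be much smaller than $\epsilon$. For CVaR the two accuracies match up to constants.

**Theorem 3 (Matching accuracies).** Let $\mathcal T$ be CVaR at level $\alpha$ and let $\delta\in(0,1)$. There is $c=c(\mathcal T,\delta)>0$ such that, in every convex model and for all $0<\epsilon\le1/2$,
$$
M_{\mathcal T}(2\epsilon/\alpha)\le N(\epsilon)\qquad\text{and}\qquad M_{\mathcal T}(c\,\epsilon)\ge c\,N(\epsilon)^{1-\delta}.
$$
The second inequality also holds for quantiles.

The same constructions give explicit rates in the smoothness model of [1], with a fixed covariate law.

**Theorem 4 (Hölder models).** Let $P_X$ be uniform on $[0,1]^p$, and consider instances with $|F_a(y\mid x)-F_a(y\mid x')|\le L\|x-x'\|^\beta$, where $L>0$ and $0<\beta\le1$. For every $\delta>0$ there is $c>0$ such that every learner with $m\ge1$ samples has, on some one-sided instance, expected regret at least
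$$
c\,m^{-\beta/(2\beta+p)-\delta}\quad\text{for CVaR and quantiles},\qquad c\,m^{-\gamma\beta/(\beta+p)-\delta}\quad\text{for CPT}.
$$
For quantiles, the hard instances have outcome densities between two fixed positive constants.

For CVaR and quantiles, this matches the exponent $\beta/(2\beta+p)$ of the kernel plug-in rule in [1, Corollary 3]. Choosing between "treat all" and "treat none" is then as hard, in the exponent, as learning the fully individualized rule. For CPT with the parameters used in [1], the kernel exponent is $\gamma\beta/(2\beta+p)$, and its ratio to ours tends to one as $p$ grows.

Our last result concerns computation and applies to nonconvex models as well.

**Theorem 5 (From rule learning to distribution learning).** Let $\mathcal T$ be a quantile, CVaR, CPT, or any continuous, strictly monotone criterion not of expected-utility type. There is a positive function $\kappa$ on $(0,1]$, constant in the first three cases, with the following property in every model.

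Suppose a learner $\mathsf L$, not told $P_X$, has expected regret at most $\kappa(\epsilon)\epsilon^2/16$ from $m\ge1$ samples on every one-sided instance. Then there is an estimator that satisfies (1) on every instance, with $4\epsilon$ in place of $\epsilon$. It can be trained and evaluated in $\operatorname{poly}(m,1/\epsilon)$ steps.

A step is drawing one observation, calling $\mathsf L$, evaluating a rule it returned, tossing a coin, performing an arithmetic operation, or sampling one of four fixed distributions determined by $\mathcal T$.

For example, let $\mathcal G$ be generated by a class of Boolean functions. A polynomial-time CVaR or CPT learner with small constant regret then yields a weak learner for that class, and hence a PAC learner [21]. For intersections of polynomially many halfspaces this contradicts the lattice assumptions of [22]. For the mean, the same task is solved by comparing two averages.

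## 4 Discussion

The distribution-first approach of [1] was proposed for its flexibility. Our results show that, for the risk-sensitive criteria that motivated it, the first stage is also essentially unavoidable. The freedom from outcome modeling that direct methods enjoy for the mean is a property of expected utility.

The results have limits. Theorems 1, 3 and 5 concern guarantees that hold for all covariate laws, so a particular population may be easier. For CPT, Theorem 1 controls the dependence on the model at fixed accuracy, and the exponent in Theorem 4 does not equal the kernel exponent in fixed dimension. The CVaR instances in Theorems 3 and 4 have discrete outcomes. Under density assumptions, debiasing can improve the dependence on accuracy [5], and the sharp comparison in that regime remains open.

## A Additional theoretical details

### A.1 Verification of the Degrees

Reversals of high order come from the following algebraic fact.

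**Lemma 1 (Moment matching across a graph).** Let $k\ge1$, let $I_1,\dots,I_J$ be open intervals, and let $W$ be continuous on $I=\prod_jI_j$. Suppose that either

- (a) $J=k$ and $W(t)=\sum_jw_j(t_j)$, where no $w_j$ is a polynomial of degree at most $k$ on $I_j$; or
- (b) $J=1$ and $W$ equals two different polynomials $w_-$ and $w_+$ to the left and right of some $q\in I_1$.

Then the sets $\Omega_\pm=\{(\xi,t)\in\mathbb R\times I:\pm(\xi+W(t))>0\}$ carry finitely supported probability measures with the same moments of total degree at most $k$.

*Proof.* Map each point to its vector of nonconstant monomials of degree at most $k$. If the conclusion fails, the convex hulls of the images of $\Omega_+$ and $\Omega_-$ are disjoint. A separating hyperplane gives a nonconstant polynomial $P$ of degree at most $k$ with $\pm P\ge0$ on $\Omega_\pm$. By continuity, $P(-W(t),t)=0$ on $I$.

In case (a), write $P(-\xi,t)=\sum_{l=0}^Lc_l(t)\xi^l$, where $c_L\neq0$ and $\deg c_l\le k-l$. Then
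$$
\sum_{l=0}^Lc_l(t)\,W(t)^l=0\qquad(t\in I), \tag{2}
$$
which forces $L\ge1$. Choose a monomial $t^{\mathbf i}$ of maximal total degree in $c_L$. It involves at most $k-L$ variables, so there is a set $S$ of $L$ indices that it does not involve.

For $j\in S$, some divided difference of $w_j$ of order $k+1$ is nonzero. Normalizing it gives a linear functional $\Lambda_j$ that annihilates polynomials of degree at most $k$ and has $\Lambda_jw_j=1$. Apply $\Lambda_j$ to (2) in the variable $t_j$, for every $j\in S$.

After expanding $W^l$, a term that omits some $w_j$ with $j\in S$ is a polynomial of degree at most $k$ in $t_j$, and is annihilated. Only $l=L$ contributes, and we obtain
$$
L!\,\Big(\prod_{j\in S}\Lambda_j\Big)\Big[c_L(t)\prod_{j\in S}w_j(t_j)\Big]=0 .
$$
The left side is a polynomial in the variables outside $S$. By maximality, no other monomial of $c_L$ is a multiple of $t^{\mathbf i}$. The coefficient of $t^{\mathbf i}$ on the left is therefore $L!$ times its coefficient in $c_L$, a contradiction.

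In case (b), write $P=(\xi+w_-(t))^jR(\xi,t)$ with $j\ge0$ maximal. Then $R(-w_-(t),t)$ is a nonzero polynomial. So for all but finitely many $t$, the function $P(\cdot,t)$ changes sign at $\xi=-w_-(t)$ if and only if $j$ is odd. Taking $t<q$ shows that $j$ is odd. But for all but finitely many $t>q$, the point $(-w_-(t),t)$ lies in one of the open sets $\Omega_\pm$, where $P$ cannot change sign. ∎

We use repeatedly that, if $\omega$ depends affinely on a parameter, then $Q_\omega^{\otimes k}$ is a polynomial of degree at most $k$ in it. Matching moments then implies matching $\Phi_k$.

**Proposition 1 (Rank-dependent reversals).** If $w$ is not a polynomial of degree at most $k$, then for every $r>0$ the criterion $\mathcal T_w$ has an $r$-narrow reversal of order $k$. Both populations can be taken finitely supported, with $\Delta\ne0$ on their supports.

*Proof.* Let $Z$ be the set of $q\in(0,1)$ having no neighborhood on which $w$ is a polynomial of degree at most $k$. By connectedness and continuity, $Z$ is nonempty.

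If $Z$ has at least $k$ points, take $J=k$ and disjoint intervals $I_j$ around points $q_1>\dots>q_k$ of $Z$. Otherwise take $J=1$ and an interval around one point $q_1$ of the finite set $Z$. In both cases choose the intervals inside $(0,1)$ and short enough that $|t_j-q_j|\le r\,\ell(q_j)$ on $I_j$. Lemma 1 applies to $W(t)=\sum_jw(t_j)$, by (a) in the first case and by (b) in the second.

For small $\delta>0$, let $F_t$ have survival function $1$ on $[0,\frac12)$, then $t_j$ on $[\frac12+(j-1)\delta,\frac12+j\delta)$ for $j\le J$, and $0$ afterwards. Then $\mathcal T_w(F_t)=\frac12+\delta W(t)$.

Choose $0<a_0<a_1<1$ with $w(a_0)<w(a_1)$. For small $|z|$, let the survival function of $G_z$ be $1$ on $[0,y_0)$, decrease linearly from $a_1+z$ to $a_0+z$ on $[y_0,y_0+\frac14)$, and be $0$ afterwards. Then
$$
\mathcal T_w(G_z)=y_0+\frac1{4(a_1-a_0)}\int_{a_0+z}^{a_1+z}w(t)\,dt .
$$
Choose $y_0\in[\frac14,\frac12]$ so that $\mathcal T_w(G_0)=\frac12$. The derivative at $z=0$ is $b=\{w(a_1)-w(a_0)\}/\{4(a_1-a_0)\}>0$.

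Push the measures of Lemma 1 forward by the affine map $(\xi,t)\mapsto(F_t,G_{-\delta\xi/b})$. On their finite supports,
$$
\Delta=\delta\{\xi+W(t)\}+o(\delta).
$$
For small $\delta$, all signs are correct and all pairs lie in the $r$-band around $(F_q,G_0)$. ∎

A *kink* is an affine map $\theta\mapsto\omega_\theta=(F_\theta,G_\theta)$ from $[-1,1]^2$ to $\mathcal D^2$ such that $\Delta(\omega_\theta)=c(\theta_1+|\theta_2|)$ for some $c>0$. Since $F_{\theta}$ and $F_{-\theta}$ are CDFs with average $F_0$, we have $|F_\theta-F_0|\le\ell(F_0)$, and likewise for $G$. Hence $\omega_{s\theta}$ lies in the $s$-band around $\omega_0$ for $0<s\le1$.

**Lemma 2 (Kinks).** CVaR and quantiles have kinks. For quantiles, all the distributions involved have densities between two positive constants.

*Proof.* Let $b>0$ be small. For CVaR, take distributions on $\{0,\frac12,1\}$ with
$$
F_\theta(0)=\alpha/2-b(\theta_1+\theta_2),\qquad F_\theta(\tfrac12)=\alpha+2b\theta_2,
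$$
and let $G_\theta=F_0$. Since $\mathcal T(F)=\int_0^1(1-F/\alpha)_+\,dy$, we get $\Delta=\frac b{2\alpha}(\theta_1+|\theta_2|)$.

For the $\tau$-quantile, take $F_0$ and $G_0$ with densities between positive constants and $F_0(\frac12)=G_0(\frac12)=\tau$. Let $F_0$ have density $1$ just left of $\frac12$ and $\frac13$ just right of it. Let $G_0$ have density $1$ near $\frac12$. Take a Lipschitz function $\chi$ that equals $1$ near $\frac12$ and vanishes at $0$ and $1$, and put
$$
F_\theta=F_0-b\theta_2\chi,\qquad G_\theta=G_0-b(2\theta_2-\theta_1)\chi .
$$
The two quantiles are $\frac12+b(2\theta_2+|\theta_2|)$ and $\frac12+b(2\theta_2-\theta_1)$. ∎

A *fold* consists of $F_0\in\mathcal D$ and signed measures $U,V$ with $F_0\pm U,\,F_0\pm V\in\mathcal D$, such that $d(z)=\mathcal T(F_0+zU)-\mathcal T(F_0+zV)$ satisfies
$$
\kappa(\epsilon):=\inf_{\epsilon^2/2\le z^2\le1}\frac{d(z)}{z^2}>0\qquad(0<\epsilon\le1). \tag{3}
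$$
For continuous $\mathcal T$, this says that $d(z)>0$ for $z\ne0$. By rescaling $U$ and $V$, it suffices to check this for small $z$.

**Lemma 3 (Explicit folds).** Quantiles, CVaR, CPT and mean–variance have folds with $d(z)\ge cz^2$ for some $c>0$.

*Proof.* For CVaR, set $\theta_1=0$ in Lemma 2.

For the quantile, let $F_0$ be uniform, and let $\chi$ be Lipschitz, equal to $1$ near $\tau$ and zero at $0$ and $1$. Give $U$ and $V$ the distribution functions $-b(1+y-\tau)\chi(y)$ and $-b\chi(y)$. For small $b$, the quantiles are $\tau+bz/(1-bz)$ and $\tau+bz$, so $d(z)=b^2z^2/(1-bz)$.

For CPT, $w=w^+$ is analytic and not affine on $(0,1)$. Choose $t_1>t_2$ in an interval on which neither $w'$ nor $w''$ vanishes. The distribution $F_0$ with survival values $t_1$ on $[0,\frac12)$ and $t_2$ on $[\frac12,1)$ has $\mathcal T_w(F_0)=\{w(t_1)+w(t_2)\}/2$. In the direction $(w'(t_2),-w'(t_1))$, the first derivative vanishes and the second does not. Take a small multiple of this direction as $U$ or as $V$, according to the sign, and let the other be zero.

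For mean–variance, let $F_0$ be uniform on $\{0,\frac12,1\}$ and $V=0$. Let $U$ be supported on the same points, with total mass $0$, first moment $b$ and second moment $(1+\lambda)b/\lambda$, for small $b>0$. Then $d(z)=\lambda b^2z^2$. ∎

**Proposition 2 (Existence of folds).** A continuous, strictly monotone criterion without a fold is of expected-utility type.

*Proof.* Let $B_t=(1-t)\delta_0+t\delta_1$. The map $\psi(t)=\mathcal T(B_t)$ is continuous, strictly increasing and onto the range of $\mathcal T$. Replacing $\mathcal T$ by $\psi^{-1}\circ\mathcal T$ does not affect the existence of folds. So assume that $\mathcal T(B_t)=t$. We show that $\mathcal T$ is affine.

*Step 1: level sets are convex.* Suppose that on a segment $(H_\lambda)_{0\le\lambda\le1}$ the minimum $t_*$ of $\mathcal T$ is below both endpoint values. After mixing the segment with a small multiple of $B_{1/2}$, we may assume that
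$$
f(\lambda,s)=\mathcal T\{H_\lambda+s(\delta_1-\delta_0)\}
$$
is defined for $|s|\le s_0$. It is strictly increasing in $s$. On the top and the two vertical sides of $[0,1]\times[0,s_0]$, it therefore exceeds some $t_0>t_*$.

Let $C$ be the part of this rectangle where $f\le t_0$. It is compact and contains a point of height $s_1>0$. A maximizer $(\lambda^*,s^*)$ of $s+s_1\lambda^2/2$ over $C$ has $s^*\ge s_1/2$, so it is interior to the rectangle.

At $(\lambda^*+z,\,s^*-s_1\lambda^*z)$ the objective exceeds this maximum by $s_1z^2/2$. Hence $f>t_0\ge f(\lambda^*,s^*)$ there for small $z\neq0$, which gives a fold with $V=0$.

The same argument applied to $-f(\lambda,-s)$ excludes a maximum above both endpoint values. Thus the level sets of $\mathcal T$ are convex.

*Step 2: level lines are parallel.* Fix $F\in\mathcal D$. On the triangle $\lambda,s\ge0$, $\lambda+s\le1$, now let
$$
f(\lambda,s)=\mathcal T\{\lambda F+s\delta_1+(1-\lambda-s)\delta_0\}.
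$$
Each level set is convex and meets each vertical line at most once, so it is a segment or a point.

Fix an interior point $(\lambda_1,\sigma_0)$. By the intermediate value theorem, there are $\rho>0$ and an open interval $I\ni\sigma_0$ such that, for $\sigma\in I$, the level set through $(\lambda_1,\sigma)$ contains a segment
$$
\{(\lambda_1+v,\ \sigma+S(\sigma)v):|v|\le\rho\}.
$$
These segments are disjoint, so the slope $S$ is $1/\rho$-Lipschitz.

If $S$ is not constant, then $S'(\sigma)$ exists and is nonzero at some $\sigma$. Put $e=-\operatorname{sign}S'(\sigma)$ and consider the two lines
$$
q_1(z)=(\lambda_1+ez,\ \sigma+z+S(\sigma)ez),\qquad q_2(z)=(\lambda_1,\ \sigma+z),
$$
which meet at $z=0$. The point $q_1(z)$ lies above the level segment through $q_2(z)$ by
$$
ez\{S(\sigma)-S(\sigma+z)\}=|S'(\sigma)|z^2+o(z^2).
$$
Thus $f(q_1(z))>f(q_2(z))$ for small $z\ne0$, which is a fold.

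The slope is therefore locally constant, and so equals one constant $-b$ throughout the interior. An interior point with value $t$ shares its level segment with $(0,t)$, so $f(\lambda,s)=s+b\lambda$. By continuity this holds on the closed triangle, and $b=\mathcal T(F)$. We have shown that
$$
\mathcal T\{\lambda F+(1-\lambda)B_t\}=\lambda\mathcal T(F)+(1-\lambda)t. \tag{4}
$$

*Step 3: conclusion.* Let $\mathcal T(F)=a$, $\mathcal T(G)=b$ and $c=(a+b)/2$. By (4), both $(F+B_b)/2$ and $(G+B_a)/2$ have value $c$. By Step 1, so does their midpoint $\frac12\cdot\frac{F+G}2+\frac12B_c$. Applying (4) again gives $\mathcal T\{(F+G)/2\}=c$.

By continuity, $\mathcal T$ is affine. Finitely supported distributions are dense, so $\mathcal T(F)=\int u\,dF$ with $u(y)=\mathcal T(\delta_y)$, which is continuous and strictly increasing. ∎

*Proof of Theorem 2.* A fold gives an $r$-narrow reversal of order one for every $r\in(0,1]$. Indeed, let $\mu_+$ be uniform on the two pairs $(F_0+zU,F_0+zV)$ with $z=\pm r$, and obtain $\mu_-$ by exchanging the arms.

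For a criterion of expected-utility type, $\Delta(\omega)$ has the sign of $\int 2au(y)\,dQ_\omega(a,y)$. This excludes reversals of order one. Together with Proposition 2, it proves (i).

Next, $\int_0^1(1-F)^j\,dy=\mathbb E_F\min(Y_1,\dots,Y_j)$. If $w$ is a polynomial of degree $k$, then $\mathcal T_w(F)$ is therefore the mean of a bounded function of $k$ draws from $F$. Weighting by $2^k\mathbf 1\{A_1=\dots=A_k=a\}$ expresses $\Delta(\omega)$ as the integral of a bounded function against $Q_\omega^{\otimes k}$. This excludes reversals of order $k$, and Proposition 1 completes (ii).

Mean–variance has a fold and is the mean of a bounded function of two draws, so its degree is two. CVaR and CPT are covered by (ii). For quantiles, apply Lemma 1(b) with $W(t)=|t|$. The sets $\Omega_\pm$ are cones, so the supports can be rescaled into $[-r,r]^2$. The kink of Lemma 2 then gives $r$-narrow reversals of every order. ∎

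### A.2 Proof of the Sharp Exponent

The class $\mathcal G$ *$\epsilon$-shatters* $x_1,\dots,x_D$ if there are levels $v_j$ such that every $\sigma\in\{\pm1\}^D$ has a function $g_\sigma\in\mathcal G$ with $\sigma_j\{g_\sigma(x_j)-v_j\}\ge\epsilon$ for all $j$. Let $\operatorname{fat}(\epsilon)$ be the supremum of such $D$. Since $\mathcal G$ contains the constants, $\operatorname{fat}(\epsilon)\ge1$ for $\epsilon\le1/2$.

The first lemma is a standard consequence of two published results.

**Lemma 4 (First-stage estimation).** There are absolute constants $C\ge1$ and $c_0\in(0,1]$ such that, in every model,
$$
N(\epsilon)\le C\operatorname{fat}(c_0\epsilon)\,\epsilon^{-2}\log(2/\epsilon)\qquad(0<\epsilon\le1/2).
$$

*Proof.* By [23, Theorem 1], for any probability measure and $0<t<1$, every $t$-separated subset of $\mathcal G$ in $L_2$ has at most $(2/t)^{K\operatorname{fat}(c_1t)}$ elements, where $K$ and $c_1$ are absolute constants. By [24, Section 3.3], if $\exp(-\lambda\cdot\text{loss})$ is concave in the prediction, then exponential weights with rate $\lambda$ over $H$ experts has regret at most $\lambda^{-1}\log H$. For squared loss on $[0,2]$ we may take $\lambda=1/8$.

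Fix $a$ and $y$, and consider $n+1$ observations. The labels $Z_i=2\cdot\mathbf 1\{A_i=a,Y_i\le y\}$ have regression function $g=F_a(y\mid\cdot)$. Using only the unordered covariates, select greedily from the countable subclass an $(\epsilon/2)$-net of $\mathcal G$ in the empirical $L_2$ norm. Its size is at most $H=(4/\epsilon)^{K\operatorname{fat}(c_1\epsilon/2)}$.

Run exponential weights over the net. Its $i$th prediction $\widehat g_i$ uses only the labels $Z_1,\dots,Z_{i-1}$. Taking expectations in the regret bound, conditionally on the covariates, gives
$$
\frac1{n+1}\sum_{i=1}^{n+1}\mathbb E\{\widehat g_i-g(X_i)\}^2\le\frac{\epsilon^2}4+\frac{8\log H}{n+1}.
$$

Given $n$ observations and a query $x$, insert $x$ at position $i$, compute $\widehat g_i$, and average over $i$. By exchangeability and Jensen's inequality, the risk is at most $\epsilon^2/2$ once $n+1\ge32\epsilon^{-2}\log H$.

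Do this for all $a$ and $y$. The result is a step function of $y$. Projecting it in $L_2[0,1]$ onto the closed convex set of CDFs does not increase the error. ∎

**Lemma 5 (Interpolation).** Suppose a convex model $\epsilon$-shatters $x_1,\dots,x_D$, and let $P_X$ be uniform on these points. Then every assignment to these points of pairs from a common $2\epsilon$-band is an instance of the model.

*Proof.* The function $h_\sigma=(g_\sigma+1-g_{-\sigma})/2$ belongs to $\mathcal G$ and satisfies $\sigma_j\{h_\sigma(x_j)-\frac12\}\ge\epsilon$. For $v\in\mathbb R^D$, choosing $\sigma_j$ to be the sign of $v_j$ gives $\sum_jv_j\{h_\sigma(x_j)-\frac12\}\ge\epsilon\|v\|_1$. Comparing support functions, we see that the convex hull of the $h_\sigma$ interpolates every vector in $[\frac12-\epsilon,\frac12+\epsilon]^D$.

For $c\in[0,1]$, Assumption 1 with $b_0=c-\ell(c)$ and $b_1=c+\ell(c)$ maps $g$ to $c+2\ell(c)(g-\frac12)$. Thus $\mathcal G$ interpolates all vectors whose entries are within $2\epsilon\,\ell(c)$ of $c$. Apply this with $c=F_0(y)$ and $c=G_0(y)$ for each $y$. ∎

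*Proof of Theorem 1(i).* Take a $2c_0\epsilon$-narrow reversal of order $k$, and let $\eta_0=\min_\pm|\int\Delta\,d\mu_\pm|>0$. This number does not depend on the model.

Let $P_X$ be uniform on $D$ points that are $c_0\epsilon$-shattered. Define two priors by assigning independent pairs from $\mu_+$, or from $\mu_-$, to these points. By Lemma 5, both priors are concentrated on one-sided instances of the model.

Let $X_0$ be a fresh covariate. Let $E$ be the event that $X_0$ does not occur in the sample and that no point occurs more than $k$ times. If $m\le D^{k/(k+1)}/4$, then
$$
\mathbb P(E^c)\le\frac mD+\binom m{k+1}D^{-k}\le\frac12 .
$$

Condition on covariates in $E$. Since $\Phi_j(\mu_+)=\Phi_j(\mu_-)$ for all $j\le k$, the data have the same law under both priors. They are also independent of the pair at $X_0$. The two conditional Bayes regrets therefore sum to at least $\eta_0$, so some instance has expected regret at least $\eta_0/4$.

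Hence $M_{\mathcal T}(\eta_0/5)\ge\operatorname{fat}(c_0\epsilon)^{k/(k+1)}/4$, including when the right side is infinite. Lemma 4 completes the proof. ∎

*Proof of Theorem 1(ii).* Choose $r\in(0,1/2]$ such that there is no $4r$-narrow reversal of order $k$. On $\mathcal X=\{1,\dots,D\}$, let
$$
\mathcal G_D=\big\{g:\ \max_x|g(x)-c|\le r\,\ell(c)\text{ for some }c\in[0,1]\big\}.
$$
This class is convex because $\ell$ is concave. It satisfies Assumption 1 because $\ell\{(1-c)b_0+cb_1\}\ge|b_1-b_0|\,\ell(c)$. Its members obey $|g(x)-g(x')|\le4r\,\ell\{g(x')\}$. So in any instance, the pairs on the support of $P_X$ lie in a common $4r$-band.

*Distribution learning.* Take $P_X$ uniform and binary outcomes with success probabilities $\frac12\pm\frac r2$, using independent random signs. If $n\le D/2$, a fresh covariate is unseen with probability at least $1/2$, so the Bayes risk is at least $r^2/8$. Thus $N(r/3)>D/2$.

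*Separating statistics.* Let $B=1+\sup|\Delta|$, and assume without loss of generality that $\eta\le1$. Let $\mathcal K_\pm$ be the set of $4r$-narrow populations with $\pm\Delta\ge0$ almost surely and $\pm\int\Delta\,d\mu\ge\eta/2$.

These sets are weakly compact. Indeed, $\Delta$ is continuous and $\mathcal D^2$ is compact. The band inequalities are jointly closed in the pair and the center, since they pass to limits at continuity points and then everywhere by right-continuity. The portmanteau theorem gives the claim.

The map $\Phi_k$ is weakly continuous, and $\Phi_k(\mathcal K_+)$ and $\Phi_k(\mathcal K_-)$ are disjoint by the choice of $r$. By compactness, there are $\rho>0$ and continuous functions $h_1,\dots,h_L$ bounded by $1$ such that
$$
\max_l\Big|\int h_l\,d\Phi_k(\mu_+)-\int h_l\,d\Phi_k(\mu_-)\Big|>2\rho\qquad\text{for all }\mu_\pm\in\mathcal K_\pm . \tag{5}
$$
None of these objects depends on $D$.

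*The learner.* Fix $\delta>0$ with $\delta\le\eta/(4B)$ and $2eLk!\,\delta/\rho^2\le\eta/(2B)$. Using the known $P_X$ and auxiliary randomness, split each atom $x$ into $\lfloor P_X(x)D/\delta\rfloor$ cells of mass $\delta/D$ and a remainder. The remainders have total mass at most $\delta$, so there are $D'\ge D/(2\delta)$ cells.

Let $\mu$ be the law of the pair in a uniformly chosen cell. Then $|\int\Delta\,d\mu-\mathbb E\Delta(X)|\le2B\delta\le\eta/2$. On a one-sided instance with $|\mathbb E\Delta(X)|\le\eta$, either constant rule has regret at most $\eta$. Otherwise $\mu$ belongs to $\mathcal K_+$ or $\mathcal K_-$, according to which treatment is better.

Draw a Poisson number of observations with mean $D^{1-1/k}/\delta$. The cell counts $n_j$ are independent Poisson variables with mean $D^{-1/k}$, so $q=\mathbb P(n_j\ge k)\ge1/(e\,k!\,D)$. The statistic
$$
\frac1{D'q}\sum_{j:\,n_j\ge k}h_l(\text{first $k$ observations in cell }j)
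$$
is unbiased for $\int h_l\,d\Phi_k(\mu)$. Its variance is at most $1/(D'q)\le2e\,k!\,\delta$. By Chebyshev's inequality, all $L$ statistics are within $\rho$ of their means, except with probability at most $\eta/(2B)$.

Return the constant rule $+1$ if some member of $\mathcal K_+$ fits all $L$ statistics within $\rho$, and return $-1$ otherwise. By (5), this is correct whenever the statistics are accurate.

Finally, the Poisson sample size exceeds $m=\lceil2BD^{1-1/k}/(\delta\eta)\rceil$ with probability at most $\eta/(2B)$. In that case return $+1$. The resulting learner uses $m$ observations and has expected regret at most $\eta$. ∎

### A.3 Criterion-Specific Guarantees

**Lemma 6 (Lower bound from a kink).** Suppose $\mathcal T$ has a kink, and let $k\ge1$. Partition $\mathcal X$ into $D$ cells of equal probability, and let $\phi:\mathcal X\to[0,1]$ and $0<s\le1$. Consider the instances whose pair at $x$ in cell $j$ is $\omega_{s\phi(x)\theta^{(j)}}$, with $\theta^{(j)}\in[-1,1]^2$. If
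$$
m\le\frac{D^{1-2/(k+1)}}{2s^2},
$$
then every learner has expected regret at least $c\,s\,\mathbb E\phi(X)$ on some one-sided instance of this form. Here $c>0$ depends only on the kink and $k$.

*Proof.* By Lemma 1(b) and rescaling, there are finitely supported measures $\nu_\pm$ on $[-1,1]^2$ with equal moments up to degree $k$ and with $\pm(\theta_1+|\theta_2|)>0$ on their supports. Draw the $\theta^{(j)}$ independently from $\nu_+$, or from $\nu_-$. Then $\pm\Delta(x)\ge c's\phi(x)$ for some $c'>0$. The two Bayes regrets sum to at least $c's\,\mathbb E\phi(X)\,(1-\mathrm{TV})$, where $\mathrm{TV}$ is the total variation distance between the two laws of the data. It suffices to prove $\mathrm{TV}\le1/2$.

By affinity and positivity, $dQ_{\omega_\theta}/dQ_{\omega_0}=1+\langle\theta,S\rangle$, where $S$ has mean zero and $|\langle\theta,S\rangle|\le1$ for $\theta\in[-1,1]^2$.

Condition on the cell of each observation, and let $n_j$ be the count in cell $j$. The cells are then independent under both priors. Let $L_{j,\pm}$ be the mixture likelihood ratios in cell $j$, relative to $\theta=0$. With $\nu=\nu_+-\nu_-$,
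$$
\mathbb E_0(L_{j,+}-L_{j,-})^2=\iint\{1+s^2\Gamma_j(\theta,\theta')\}^{n_j}\,d\nu(\theta)\,d\nu(\theta'),
$$
where $\Gamma_j(\theta,\theta')=\mathbb E_0[\phi(X)^2\langle\theta,S\rangle\langle\theta',S\rangle\mid\text{cell }j]$ is bilinear and bounded by $1$.

Powers of $\Gamma_j$ up to $k$ integrate to zero, so the right side is at most $4\sum_{l>k}\binom{n_j}ls^{2l}$. Put $\lambda=ms^2/D\le1$. Averaging over $n_j$ gives at most $4\sum_{l>k}\lambda^l/l!\le4\lambda^{k+1}$. The Cauchy–Schwarz inequality and subadditivity of total variation now give $\mathrm{TV}\le D\lambda^{(k+1)/2}\le1/2$. ∎

*Proof of Theorem 3.* CVaR is $1/\alpha$-Lipschitz for the $L_2$ distance between CDFs. So (1) gives plug-in regret at most $\sqrt2\,\epsilon/\alpha$, which proves the first inequality.

For the second, choose $k$ with $2/(k+1)\le\delta$. Apply Lemma 6 with $P_X$ uniform on a $c_0\epsilon$-shattered set, one point per cell, $\phi=1$ and $s=2c_0\epsilon$. By Lemma 5, the instances belong to the model. Hence
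$$
M_{\mathcal T}(c\epsilon)\ge c\operatorname{fat}(c_0\epsilon)^{1-\delta}\epsilon^{-2}.
$$
Since $\epsilon^{2\delta}\log(2/\epsilon)$ is bounded, Lemma 4 gives $N(\epsilon)^{1-\delta}\le C_\delta\operatorname{fat}(c_0\epsilon)^{1-\delta}\epsilon^{-2}$. ∎

*Proof of Theorem 4.* Divide $[0,1]^p$ into $D=h^{-p}$ cubes of side $h$. Let $\phi(x)$ be the distance from $x$ to the boundary of its cube, divided by $h$, and put $s=\min(L,1)h^\beta$. The law of $\phi(X)$ does not depend on $h$.

Consider a function equal to $s\phi(x)v_j$ on cube $j$, with $|v_j|\le1$. Between $x$ and $x'$ it changes by at most $s\min(1,\|x-x'\|/h)\le L\|x-x'\|^\beta$. In all the instances below, each $F_a(y\mid\cdot)$ is a constant plus a function of this form, so it satisfies the Hölder condition.

For CVaR and quantiles, Lemmas 2 and 6 give regret at least $ch^\beta$ whenever $m\le c\,h^{-2\beta-p+2p/(k+1)}$. Choose the largest admissible $h$ with $1/h$ an integer, and take $k$ large.

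For CPT, write $w=w^+$. Apply Proposition 1 to the weight $t^\gamma$, obtaining a finitely supported reversal $\mu_\pm$ of order $k$ with strict signs. For a pair $\omega=(F,G)$, let
$$
\omega^t=\big(tF+(1-t)\delta_0,\ tG+(1-t)\delta_0\big).
$$
As $t\downarrow0$, $w(tv)/t^\gamma\to v^\gamma$ uniformly in $v\in[0,1]$. Hence, under the criterion $\mathcal T_w$, we have $\pm\Delta(\omega^t)\ge ct^\gamma$ on the support of $\mu_\pm$ for all small $t$.

Draw a pair $\omega_j$ for each cube, independently from $\mu_+$ or from $\mu_-$, and assign $\omega_j^{s\phi(x)}$ to $x$ in cube $j$. Call an observation *active* if its outcome is drawn from the component $\omega_j$ rather than from $\delta_0$. Given the covariates and the active indicators, the two data laws agree unless some cube has more than $k$ active observations. That event has probability at most $(ms)^{k+1}/D^k$.

For small $h$ with $ms\le D^{k/(k+1)}/2$, one of the two Bayes regrets is therefore at least $c\,s^\gamma\,\mathbb E\phi(X)^\gamma$. The condition on $h$ holds when $m\le c\,h^{-\beta-pk/(k+1)}$. Again choose the largest admissible $h$ and take $k$ large. ∎

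### A.4 The Reduction from Distributions to Rules

*Proof of Theorem 5.* By Lemma 3 and Proposition 2, $\mathcal T$ has a fold. Let $\kappa$ be as in (3), or the constant of Lemma 3 where it applies. The four fixed distributions are $F_0\pm U$ and $F_0\pm V$.

We first learn a function $g\in\mathcal G$ from pairs $(X,Z)$ with $Z\in\{0,1\}$ and $\mathbb E[Z\mid X]=g(X)$. Put
$$
K=8m,\qquad p_0=\frac{\epsilon^2}{K+1},\qquad\zeta=\frac{p_0}{K^2}.
$$
We maintain a predictor $\widehat g$ with values in $\{0,1/K,\dots,1\}$, starting from $\widehat g=0$. Norms are in $L_2(P_X)$.

Suppose that $\|g-\widehat g\|^2>2\epsilon^2$. The level sets of $\widehat g$ whose conditional mean squared error is at least $\epsilon^2$ then have total mass above $\epsilon^2$. So some level $v$ satisfies
$$
\mathbb P\{\widehat g(X)=v\}\ge p_0,\qquad\int(g-v)^2\,dP_v\ge\epsilon^2, \tag{6}
$$
where $P_v$ is the law of $X$ given $\widehat g(X)=v$.

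*Step 1: a simulated trial.* Take $m$ labeled points $(x,Z)$ with covariates from $P_v$, and a fair sign $\sigma$. For each point, draw a fair treatment $A$. Draw its outcome from $F_0+(Z-v)U$ if $A=\sigma$, and from $F_0+(Z-v)V$ otherwise. These laws are mixtures of the four fixed distributions. Run $\mathsf L$ on the simulated trial. For a test point $x_0$, let $\varphi=\mathbf 1\{\widehat\pi(x_0)=\sigma\}$.

If the labels are independent Bernoulli$(v)$ variables, both arms have law $F_0$. The trial is then independent of $\sigma$, so $\mathbb E\varphi=1/2$.

With the real labels, put $z(x)=g(x)-v$. The arms $\sigma$ and $-\sigma$ have laws $F_0+z(x)U$ and $F_0+z(x)V$. By Assumption 1, this is an instance of the model with covariate law $P_v$. It is one-sided, with best treatment $\sigma$ and gap $d\{z(x)\}$. Writing $e(x_0)=\mathbb P(\varphi=0)$, the guarantee for $\mathsf L$ gives
$$
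\int d(z)\,e\,dP_v\le\kappa(\epsilon)\epsilon^2/16 .
$$

Let $W=\{z^2\ge\epsilon^2/2\}$. By (6), $\int_Wz^2\,dP_v\ge\epsilon^2/2$. By (3), $\int_Wz^2\mathbf 1\{e>1/4\}\,dP_v\le\epsilon^2/4$. Since $|z|\le1$, the points $x_0$ with $\mathbb E\varphi\ge3/4$ have $P_v$-mass at least $\epsilon^2/4$.

*Step 2: a weak predictor.* Fix such a point $x_0$, and choose $i$ uniformly from $\{1,\dots,m\}$. Use real labels before position $i$ and Bernoulli$(v)$ labels after it. Freeze these $m-1$ labeled points, the sign $\sigma$ and all random seeds. Let $h(x)\in\{-1,0,1\}$ be the value of $\varphi$ with $(x,1)$ in position $i$, minus its value with $(x,0)$ there.

Replacing the $i$th artificial label by a real one changes $\mathbb E\varphi$ by the expectation of $\int h\,(g-v)\,dP_v$. These changes sum over $i$ to at least $1/4$. Therefore
$$
\mathbb E\int h\,(g-v)\,dP_v\ge\frac1{4m}.
$$
The integral is at most $1$, so it is at least $1/K$ with probability at least $1/K$.

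Form the candidate $\widehat g+K^{-1}h\,\mathbf 1\{\widehat g=v\}$, clipped to $[0,1]$. It takes values in the same grid. On the event just described, it lowers the squared error by at least
$$
\mathbb P\{\widehat g(X)=v\}\Big(\frac2{K^2}-\frac1{K^2}\Big)\ge\zeta .
$$

*Step 3: iteration.* To generate a candidate, choose $v$ uniformly from the grid. Obtain $x_0$ and the other $m-1$ points by rejection sampling, abandoning the attempt after $\lceil2m/p_0\rceil$ draws. For a level satisfying (6), sampling succeeds with probability at least $1/2$. Thus, whenever $\|g-\widehat g\|^2>2\epsilon^2$, a candidate improves the error by $\zeta$ with probability at least $\epsilon^2/\{8K(K+1)\}$.

In each round, generate polynomially many independent candidates. Estimate their improvements to within $\zeta/4$ from their squared losses on fresh data. Accept a candidate whose estimated improvement is at least $\zeta/2$, and stop if there is none. When the estimates are accurate, each accepted candidate improves the error by at least $\zeta/4$, so we may cap the number of rounds at $\lceil4/\zeta\rceil+1$.

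By Hoeffding's inequality and a union bound, $\operatorname{poly}(m,1/\epsilon)$ candidates and observations make the total failure probability at most $\epsilon^2$. The final predictor then satisfies $\mathbb E\|g-\widehat g\|^2\le3\epsilon^2$. It is evaluated at a new point by replaying the accepted updates, each of which needs at most two calls to $\mathsf L$.

*Step 4: distribution functions.* Let $J=\lceil\epsilon^{-2}\rceil$. For each arm $a$ and each $j=0,\dots,J-1$, apply the procedure to observations from that arm, with labels $\mathbf 1\{Y\le j/J\}$. Treatment is independent of $X$, so these observations have covariate law $P_X$. The chance of obtaining too few of them can be included in the failure probability.

At a query point, apply isotonic regression to the $J$ estimates and return the resulting step CDF. This does not increase the distance to the step function $y\mapsto F_a(\lfloor Jy\rfloor/J\mid x)$, whose squared $L_2$ distance from $F_a(\cdot\mid x)$ is at most $1/J\le\epsilon^2$. The left side of (1) is therefore at most $2(\sqrt3+1)^2\epsilon^2\le16\epsilon^2$. ∎
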